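# Best Stencil Approximations to Inverses of Matérn Covariances on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guinness showed, in two cases, that the SPDE approximation to a gridded Matérn field has a relative error at high frequencies that does not vanish with the grid spacing. We determine how well any approximation built from finite stencils can do, for every dimension $d$ and smoothness $\nu$. For both Markov and rational spectral densities, we find the smallest stencil radius that gives relative error $\varepsilon$ in the inverse covariance, up to constants independent of $\varepsilon$ and of the spacing. When $\nu+d/2$ is an integer and $d\ge2$, Markov approximations need a radius of order $\log(1/\varepsilon)$, while for rational approximations the order is $\{\log(1/\varepsilon)\}^{1-1/d}$. We also find the exact worst-case excess power of the SPDE approximation, over all frequencies and spacings, in every dimension.

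## 1 Introduction

A stationary field on $\mathbb R^d$ belongs to the Matérn family if its covariance at lag $h$ is

$$M[h]=\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}(\alpha\|h\|)^\nu K_\nu(\alpha\|h\|),$$

with variance $\sigma^2$, inverse range $\alpha$ and smoothness $\nu>0$. We observe the field on a grid with spacing $\Delta$, and write $s=\nu+d/2$ and $a=\alpha\Delta$. For integer $s$, Lindgren et al. (2011) used a stochastic partial differential equation (SPDE) to replace the inverse covariance by a stencil of radius $s$.

Guinness (2022, Theorems 1–4) compared the true and SPDE spectral densities at zero and at the Nyquist frequencies. As $a\to0$, their ratio at the axial Nyquist frequency tends to $1$ for $(d,\nu)=(1,1/2)$, to $3$ for $(1,3/2)$, and to about $2.69$ for $(2,1)$. In the last two cases, refining the grid therefore does not make the SPDE inverse accurate. Those theorems leave open whether other frequencies are worse, and whether a different stencil would remove the error.

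Several upper bounds are known. Bejancu (2020, Lemma 3.2), following Madych and Nelson (1990), proved for integer $s$ that the reciprocal of the aliased density is analytic in a tube independent of the spacing. This is the main ingredient of our Markov upper bound for integer $s$. Schäfer et al. (2021) approximate inverses of elliptic Green's matrices at $n$ irregular sites with a conditioning radius of order $\log(n/\varepsilon)$. For non-integer $s$, Bolin and Kirchner (2020) and Bolin et al. (2024) bound the absolute error of rational approximations to the field or its covariance. None of these results gives a lower bound on the radius.

We prove matching upper and lower bounds. The smallest radius that achieves relative error $\varepsilon$ has the following order, uniformly over $0<a\le1$ and small $\varepsilon$.

| | Markov density $1/Q$ | Rational density $P/Q$ |
|---|---|---|
| $d=1$, $s=1$ | exact at radius 1 | exact at radius 1 |
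| $d=1$, integer $s\ge2$ | $\log(1/\varepsilon)$ | exact at radius $s$ |
| $d\ge2$, integer $s$ | $\log(1/\varepsilon)$ | $\{\log(1/\varepsilon)\}^{1-1/d}$ |
| non-integer $s$ | $a^{-1}\log(1/\varepsilon)$ | $\log(2/a)\log(1/\varepsilon)$ |

The exact entries are classical facts about sampled autoregressions (Doob, 1944). The product of logarithms is familiar from Zolotarev's approximation of the square root, and geometric spacing of scales is also the device of Newman (1964). Our main result is the rational entry in the third row. It says that the best error at radius $m$ decays like $\exp(-cm^{d/(d-1)})$, and we locate $c$ within a factor of two. Hauck and Peterseim (2023) conjectured the same exponent for localized bases in numerical homogenization.

Section 2 defines the approximations and their error. Section 3 states the theorems, Section 4 gives constants and consequences, and Section 5 lists what remains open. Lemmas are in Appendix A, and the theorems are proved in Appendix B.

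## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Unless stated otherwise, positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d$ and $\nu$.

Put $\theta=2\pi\Delta\omega\in[-\pi,\pi]^d$, where $\omega$ is the frequency. Up to a common constant factor, the aliased Matérn density and the SPDE density are

$$f(\theta)=\sum_{k\in\mathbb Z^d}w_k(\theta)^{-s},\qquad \widetilde f(\theta)=\{a^2+L(\theta)\}^{-s},$$

where

$$w_k(z)=a^2+\sum_{j=1}^d(z_j+2\pi k_j)^2,\qquad L(\theta)=\sum_{j=1}^d v_j,\qquad v_j=2-2\cos\theta_j .$$

This is Guinness's normalization. For $a\le1$ we have $f\asymp(a^2+\|\theta\|^2)^{-s}$ on $[-\pi,\pi]^d$.

A *stencil of radius $m$* is a function $Q(\theta)=\sum_{|h|\le m}Q[h]\cos(h\cdot\theta)$ with real coefficients. A *rational approximation* of radius $m$ is a density $g=P/Q$, where $P$ and $Q$ are positive stencils of radius $m$. It is *Markov* if $P=1$. A field with density $P/Q$ is obtained by applying the filter $P$ to a Markov field with precision stencil $PQ$, so it has a sparse representation too.

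The error of $g$ is

$$\delta(g)=\max_\theta\,\big|\log\{g(\theta)/f(\theta)\}\big| .$$

Let $\Sigma_f$ and $\Sigma_g$ be the two covariance matrices on a finite set of grid points. Proposition 1 in Appendix A shows that $\delta(g)$ is the least $\delta$ for which

$$e^{-\delta}\,\Sigma_f^{-1}\preceq\Sigma_g^{-1}\preceq e^{\delta}\,\Sigma_f^{-1}\tag{1}$$

holds on every such set. Let $m_{\rm M}(\varepsilon)$ and $m_{\rm R}(\varepsilon)$ be the smallest radii of Markov and rational approximations with $\delta(g)\le\varepsilon$. The coefficients may depend on $a$ and $\varepsilon$ in any way.

## 3 Matérn Covariances and Stencil Approximations

### 3.1 The SPDE Stencil

Let $e_j$ be the $j$th coordinate vector, and define

$$Z_d(s)=\sum_{k\in\mathbb Z^d}\|e_1+2k\|^{-2s},\qquad \Omega_{d,\nu}=\frac{(\pi/2)^{2s}}{Z_d(s)} .$$

**Theorem 1.** *Let $\nu\ge1/2$ and $s\ge2$. Then*

$$\sup_{a>0}\ \max_\theta\ \frac{\widetilde f(\theta)}{f(\theta)}=\lim_{a\to0}\frac{\widetilde f(\pi e_1)}{f(\pi e_1)}=\Omega_{d,\nu}.$$

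The hypotheses cover every integer $s>d/2$ except the exponential covariance on the line. In particular, the factors $3$ and $2.69$, which Guinness obtained as limits at one frequency, are sharp bounds for all frequencies and spacings.

### 3.2 Arbitrary Markov Stencils

**Theorem 2.** *There is $\varepsilon_0=\varepsilon_0(d,\nu)>0$ such that, for $0<a\le1$ and $0<\varepsilon\le\varepsilon_0$,*

$$m_{\rm M}(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon), & s\in\{2,3,\dots\},\\ a^{-1}\log(1/\varepsilon), & s\notin\mathbb Z.\end{cases}$$

So the failure that Guinness found is shared by every stencil of fixed radius. Non-stationary coefficients do not help. If a banded matrix on $\mathbb Z^d$ lies between $e^{-\varepsilon}$ and $e^{\varepsilon}$ times the true inverse, then a weak limit of its averages over translations is a stencil with the same bounds.

From the first few entries of the inverse, Guinness concluded that the integer cases are not notably sparser than the others. Theorem 2 shows that they do differ in relative error: they are the only cases in which the required radius stays bounded as the grid is refined.

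### 3.3 Ratios of Stencils

Let $\delta_m$ be the infimum of $\delta(g)$ over rational approximations of radius $m$. For $d\ge2$, let $V_{d-1}$ be the volume of the unit ball in $\mathbb R^{d-1}$, and put

$$A=\frac{sV_{d-1}}{(2\pi)^{d-1}},\qquad \kappa=\Big(1-\frac1d\Big)A^{-1/(d-1)} .$$

**Theorem 3.** *(i) Let $s$ be an integer and $d\ge2$. As $m\to\infty$, uniformly over $0<a\le1$,*

$$\exp\big\{-(2\kappa+o(1))\,m^{d/(d-1)}\big\}\le\delta_m\le\exp\big\{-(\kappa+o(1))\,m^{d/(d-1)}\big\}.$$

*Hence $m_{\rm R}(\varepsilon)\asymp\{\log(1/\varepsilon)\}^{1-1/d}$ for $\varepsilon\le\varepsilon_0(d,\nu)$.*

*(ii) Let $s\notin\mathbb Z$ and $d\ge1$. For $0<a\le1$ and $0<\varepsilon\le\varepsilon_0(d,\nu)$,*

$$m_{\rm R}(\varepsilon)\asymp\log(2/a)\,\log(1/\varepsilon).$$

The reason for (i) is that $f$ is meromorphic when $s$ is an integer. Its complex zeros limit polynomial approximation of $1/f$, but they do not obstruct a ratio. We write $f$ as a ratio of two periodic entire functions and truncate each. The denominator resembles the regularized determinants of Floquet theory (Kuchment, 1993).

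For integer $s$, the proofs give stronger lower bounds than stated. The bounds in Theorems 2 and 3 persist if the maximum defining $\delta(g)$ is restricted to any fixed nonempty open set $\mathcal B$ of frequencies that is symmetric under $\theta_1\mapsto-\theta_1$. Constants other than $\kappa$ may then depend on $\mathcal B$. Thus a stencil of bounded radius cannot remove the error even in a small neighbourhood of a Nyquist frequency.

## 4 Numerical Values and Consequences

Let $\beta$ be the Dirichlet beta function, so that $\beta(2)$ is Catalan's constant. We have $Z_1(s)=2(1-4^{-s})\zeta(2s)$. The classical identity $\sum_{k\in\mathbb Z^2\setminus\{0\}}\|k\|^{-2s}=4\zeta(s)\beta(s)$ gives $Z_2(s)=2(1-2^{-s})\zeta(s)\beta(s)$. These formulas yield the following values.

| $(d,\nu)$ | $\Omega_{d,\nu}$ | $\kappa$ |
|---|---|---|
| $(1,3/2)$ | $3$ | – |
| $(1,5/2)$ | $15/2$ | – |
| $(2,1)$ | $\pi^2/\{4\beta(2)\}\approx2.694$ | $\pi/4$ |
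| $(2,2)$ | $2\pi^3/\{7\zeta(3)\}\approx7.370$ | $\pi/6$ |

Theorems 2 and 3, together with the exact cases, give the general form of Guinness's conclusion.

**Corollary 1.** *Fix $\alpha$ and let $\Delta\to0$. Markov approximations with bounded radius and $\delta(g)\to0$ exist if and only if $d=1$ and $\nu=1/2$. Rational ones exist if and only if $d=1$ and $\nu\in\{1/2,3/2,\dots\}$.*

The corollary applies to fitted stencils such as those of Rue and Tjelmeland (2002), and to sums of boundedly many independent Markov fields of bounded radius. It also covers the double resolution method in Guinness's simulations. Indeed, subsampling a Markov field with stencil $Q$ from a grid $r$ times finer gives a density proportional to $\sum_{j\in\{0,\dots,r-1\}^d}1/Q\{(\theta+2\pi j)/r\}$. Over a common denominator, this is rational with radius at most $r^{d-1}$ times that of $Q$.

In the positive direction, (1) and the inequality $e^x-1-x\le x^2$ for $|x|\le1$ bound the Kullback–Leibler divergence on $n$ grid points by $n\delta^2/2$ when $\delta\le1$. For $d=2$ and $\nu=1$, two stencils with $O(\log n)$ coefficients therefore make the divergence at most $1/n$, for every $a\le1$.

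## 5 Discussion

The theorems settle the order of the required radius for every $d$ and $\nu$. They do not close the gap between $\kappa$ and $2\kappa$. The lower bounds concern the radius, and say nothing about stencils with few but widely separated nonzero entries. The upper bounds are constructive, but we have not studied their numerical stability or their accuracy at small radii. Gridbox averages and irregular sites are not treated.

## Appendix A: Extended Background

**Proposition 1.** *The least $\delta$ for which (1) holds on all finite sets is $\delta(g)$.*

*Proof.* Inversion reverses the order of positive definite matrices, so (1) is equivalent to $e^{-\delta}\Sigma_f\preceq\Sigma_g\preceq e^\delta\Sigma_f$. The form $x^*\Sigma_fx$ is a fixed multiple of $\int|\sum_jx_je^{ij\cdot\theta}|^2f(\theta)\,d\theta$, and likewise for $g$. Hence $\delta(g)$ suffices. Fejér kernels concentrating at a given frequency show that no smaller value does. ∎

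The first lemma truncates a Fourier series while keeping the error small near the origin, where $1/f$ is small.

**Lemma 1.** *Let $G$ be smooth, real, even and periodic, with Fourier coefficients $G[h]$. For $m\ge2s$ there is a stencil $G_m$ of radius $m$ with*

$$|G(\theta)-G_m(\theta)|\le C\|\theta\|^{2s}\sum_{|h|>m}|h|^{2s}\,|G[h]| .$$

*Proof.* Let $n=\lceil2s\rceil-1$ and $u_j=e^{i\theta_j}-1$. Let $T_h$ be the Taylor polynomial of total degree $n$ in $u$ of $e^{ih\cdot\theta}=\prod_j(1+u_j)^{h_j}$. This product is bounded by $C$ on the polydisc $|u_j|\le1/(2|h|)$.

Put $x=|h|\,\|\theta\|$. Cauchy's estimates bound $|e^{ih\cdot\theta}-T_h|$ by $Cx^{n+1}$ if $x\le1/4$, and by $Cx^n$ otherwise. In both cases the bound is at most $Cx^{2s}$. Replace $e^{ih\cdot\theta}$ by $T_h$ for $|h|>m$ in the Fourier series of $G$, and take the real even part. ∎

The lower bounds use a reduction to one variable. Suppose $e^{-\varepsilon}fQ\le P\le e^{\varepsilon}fQ$ with $\varepsilon\le1/4$. Since $f$ is even in $\theta_1$, averaging $P$ and $Q$ over $\theta_1\mapsto-\theta_1$ preserves these inequalities. Fix $\theta'=(\theta_2,\dots,\theta_d)$, and write $v=2-2\cos\theta_1$ and $F(v)=f(\theta_1,\theta')$. We obtain polynomials $p,q$ of degree at most $m$, positive on $[0,4]$, with

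$$|qF-p|\le2\varepsilon\, qF\quad\text{on } I=[0,4].\tag{2}$$

In the Markov case $p=1$. If the error is controlled only on $\mathcal B$, then (2) holds on some nondegenerate compact interval $I\subset(0,4]$, for all $\theta'$ in some open set.

Put $\lambda(b)=2\cosh b-2$. Differentiate the classical identity

$$\sum_{j\in\mathbb Z}\frac1{b^2+(\theta_1+2\pi j)^2}=\frac{\sinh b}{b\,\{v+\lambda(b)\}}$$

$s-1$ times with respect to $b^2$. For integer $s$ and $b>0$, this gives

$$\sum_{j\in\mathbb Z}\{b^2+(\theta_1+2\pi j)^2\}^{-s}=\frac{\varpi_b(v)}{\{1+v/\lambda(b)\}^s},\qquad \varpi_b(-\lambda(b))=\Big\{\frac{\sinh b}{b\lambda(b)}\Big\}^s\ge(2b)^{-s},\tag{3}$$

where $\varpi_b$ is a polynomial of degree less than $s$. Taking $d=1$ and $b=a$ proves the exact entries of the table in Section 1.

**Lemma 2.** *Let $\theta'=0$, $0\le a\le1$ and $\lambda=\lambda(a)$, so that $\lambda\le1.1a^2$. For any $s>d/2$,*

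$$F(v)=(v+\lambda)^{-s}U(v)+H(v)\qquad(0<v<4),$$

*where $U$ and $H$ are holomorphic in $|v|<4$ and jointly continuous in $(a,v)$. Moreover, $U$ has no zeros and $U'(-\lambda)\ne0$. In particular, $|U|\asymp1$ and $|H|\le C$ on $|v|\le3$.*

*Proof.* Let $\chi(w)=2-2\cos\sqrt w$ and $\psi(v)=\{2\arcsin(\sqrt v/2)\}^2$. On $|v|<4$ the function $\psi$ is holomorphic and $\chi(\psi(v))=v$, so $\psi$ is injective. Also $\psi(-\lambda)=-a^2$. The term $k=0$ of $f$ is therefore $(v+\lambda)^{-s}U(v)$, where

$$U(v)=\Big\{\frac{v+\lambda}{\psi(v)-\psi(-\lambda)}\Big\}^s$$

is holomorphic and has no zeros. Since $\chi''(-a^2)<0$, we have $U'(-\lambda)\ne0$.

For $|v|<4$, the point $\theta_1=2\arcsin(\sqrt v/2)$ satisfies $|\operatorname{Re}\theta_1|<\pi$ and $|\operatorname{Im}\theta_1|<2$. Thus $\operatorname{Re}w_k\ge\pi^2|k|^2-4$ for $k\ne0$. These terms sum uniformly to an even holomorphic function of $\theta_1$, which defines $H$. ∎

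For integer $s$ and $d\ge2$, and for $k\in\mathbb Z^{d-1}$, define

$$b_k=(a^2+\|\theta'+2\pi k\|^2)^{1/2},\qquad \lambda_k=\lambda(b_k),\qquad\Lambda(y)=Ay^d/d,$$

$$B(v)=\prod_k(1+v/\lambda_k)^s,\qquad B_k(v)=\prod_{l\ne k}(1+v/\lambda_l)^s .$$

**Lemma 3.** *For almost every $\theta'$, the following hold for $0\le a\le1$, with constants that may depend on $\theta'$ but not on $a$.*

*(a) We have $b_k\ge c$ and $\lambda_k\asymp e^{b_k}$. For $y\ge0$,*

$$s\,\#\{k:b_k\le y\}=Ay^{d-1}+O\{(1+y)^{d-2}\},$$

*and both $s\sum_k(y-b_k)_+$ and $\log B(e^y)$ equal $\Lambda(y)+O\{(1+y)^{d-1}\}$.*

*(b) For a small constant $c_0$ and $r_k=c_0b_k^{-d-1}\le1/2$, the discs $\mathcal D_k=\{v:|1+v/\lambda_k|\le r_k\}$ are disjoint. On $\mathcal D_k$ we have $|1+v/\lambda_l|\ge cr_k$ for $l\ne k$, and*

$$\log|B_k(v)|\ge\Lambda(b_k)-C(1+b_k)^{d-1}\log(2+b_k).$$

*(c) We have $F=\sum_k\varpi_{b_k}(v)(1+v/\lambda_k)^{-s}$, with $\sum_k|\varpi_{b_k}(v)|\le C(1+|v|)^{s-1}$. The functions $B$ and $BF$ are entire and jointly continuous in $(a,v)$, and*

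$$|B(v)F(v)|\le C(1+|v|)^{s-1}B(|v|).$$

*Proof.* Write $\theta'=\pi\eta$. By the Borel–Cantelli lemma, almost every $\eta$ satisfies $\operatorname{dist}(\eta\cdot n,\mathbb Z)\ge c|n|^{-d}$ for all nonzero $n\in\mathbb Z^{d-1}$. Fix such an $\eta$.

(a) Since $\eta\notin\mathbb Z^{d-1}$, we have $b_k\ge c$, and hence $\lambda_k\asymp e^{b_k}$. The counting formula is the elementary lattice point estimate for a ball. Integrating it gives the formula for $s\sum(y-b_k)_+$. Finally, $\log(1+e^y/\lambda_k)$ is $y-b_k+O(1)$ if $b_k\le y$, and is $O(e^{y-b_k})$ otherwise.

(b) We have $b_k^2-b_l^2=4\pi^2\{\eta\cdot(k-l)+\|k\|^2-\|l\|^2\}$. Therefore $|b_k-b_l|\ge cb_k^{-d-1}$ for $l\ne k$. Since $(\log\lambda)'\ge1$,

$$|\lambda_k-\lambda_l|\ge cb_k^{-d-1}\max(\lambda_k,\lambda_l).$$

For small $c_0$, the discs are thus disjoint, and $|1+v/\lambda_l|\ge cr_ke^{(b_k-b_l)_+}$ on $\mathcal D_k$. Use this bound for the factors with $b_l\le b_k+C$. For the others use $|1+v/\lambda_l|\ge1-O(e^{b_k-b_l})\ge1/2$. Part (a) then gives the bound on $B_k$.

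(c) The expansion follows from (3). On $[0,4]$, the left side of (3) is at most $Cb^{1-2s}$ for $b\ge c$. Since $\varpi_b$ has degree less than $s$, it follows that $|\varpi_{b_k}(v)|\le Cb_k^{1-2s}(1+|v|)^{s-1}$ for all complex $v$. These bounds are summable uniformly in $a$, because $2s-1>d-1$. The remaining claims follow from $BF=\sum_k\varpi_{b_k}B_k$. ∎

Lastly, let $\mathcal E_t$ be the Bernstein ellipse of the interval $I$ with parameter $e^t$, so that $\mathcal E_0=I$. It lies in $|v|\le Ce^t$, and for $t\ge C$ it encloses $|v|\le ce^t$. For an entire function $G\not\equiv0$, put

$$\mathcal M_G(t)=\log\max_{\mathcal E_t}|G| .$$

Hadamard's three circles theorem, applied after the Joukowski map, shows that $\mathcal M_G$ is convex on $[0,\infty)$.

## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 1

We have $f/\widetilde f=\sum_k\{(a^2+L)/(a^2+\|\theta+2\pi k\|^2)\}^s$. Each term is nondecreasing in $a$, because $L\le\|\theta+2\pi k\|^2$. For $\theta\ne0$, the limit as $a\to0$ is

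$$S(\theta)=\sum_k\{L(\theta)/\|\theta+2\pi k\|^2\}^s .$$

This function also arises for polyharmonic B-splines (Rabut, 1992). Since $S(\pi e_1)=1/\Omega_{d,\nu}$, it suffices to prove $S(\theta)\ge S(\pi e_1)$ for $\theta\neq0$. The case $\theta=0$ of the theorem follows by continuity.

*Step 1: reduction to an axis.* By symmetry, assume $\pi\ge\theta_1\ge|\theta_j|$ for all $j$. Put $\mu=v_1/\theta_1^2$. Since $(2-2\cos x)/x^2$ decreases on $(0,\pi]$, we have $L\ge v_1+\mu\|\theta'\|^2$. Let $X_k=\|\theta_1e_1+2\pi k\|^2$, so that $v_1/X_k\le\mu$. Pairing $(k_1,k')$ with $(k_1,-k')$ and using the convexity of $x^{-s}$ gives

$$S(\theta)\ge\sum_k\Big(\frac{v_1+\mu\|\theta'\|^2}{X_k+\|\theta'\|^2}\Big)^s\ge\sum_k\Big(\frac{v_1}{X_k}\Big)^s=S(\theta_1e_1).$$

*Step 2: the axis.* Write $\theta_1=\pi(1-u)$ with $0\le u<1$, and put $x=u^2$. Define $\rho=\rho_d(s)$ by $Z_d(s)=2(1+\rho)$. Step 3 shows that $\rho\le2/3$. We have

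$$S(\theta_1e_1)=(2/\pi)^{2s}\sum_{n\in e_1+2\mathbb Z^d}\Big\{\frac{\cos^2(\pi u/2)}{\|n-ue_1\|^2}\Big\}^s .$$

The points $n\ne\pm e_1$ satisfy $\|n\|^2\ge5$. Pairing each with $-n$ and using convexity again,

$$\frac{S(\theta_1e_1)}{S(\pi e_1)}\ge\frac{(\xi_+^s+\xi_-^s)/2+\rho\gamma^s}{1+\rho},\qquad \xi_\pm=\frac{\cos^2(\pi u/2)}{(1\pm u)^2},\quad\gamma=\frac{\cos^2(\pi u/2)}{1+x/5}.$$

Since $s\ge2$, the power mean inequality shows that the right side is at least one provided

$$(\xi_+^2+\xi_-^2)/2-1\ge\tfrac23(1-\gamma^2).\tag{4}$$

Euler's product gives $\cos(\pi u/2)/(1-x)=\prod_{j\ge1}\{1-x/(2j+1)^2\}\ge1-x/4$. Hence

$$(\xi_+^2+\xi_-^2)/2\ge\phi(x):=(1-x/4)^4(1+6x).$$

Also $1-\gamma^2\le2(\pi^2/4+1/5)x\le5.4x$. For $x\le1/5$ we have $\phi(x)-1\ge5x-6x^2\ge3.8x$, which gives (4). On $[1/5,1]$ the function $\phi$ is log-concave and exceeds $5/3$ at both endpoints, which again gives (4).

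*Step 3: the bound on $\rho$.* The quantity $\rho_d(s)$ decreases in $s$ and increases in $d$. It is therefore enough to show that $\rho_d^*=\rho_d\{(d+1)/2\}\le2/3$ for $d\ge3$. First,

$$1+\rho_3^*=\sum_{b=1,3,5,\dots}\ \sum_{k\in\mathbb Z^2}(b^2+4\|k\|^2)^{-2}.$$

The terms with $b=1$ and $k\ne0$ total at most $\zeta(2)\beta(2)/4<0.377$. For $b\ge3$, comparison with integrals on the axes and quadrants bounds the inner sum by $b^{-4}+\pi/(2b^3)+\pi/(4b^2)$. These bounds total less than $0.015+0.082+0.184$. Thus $\rho_3^*<2/3$.

In passing from $\rho_d^*$ to $\rho_{d+1}^*$, a term with $\|n\|^2=X\ge5$ is multiplied by at most

$$r(X)=X^{-1/2}\sum_{j\in\mathbb Z}(1+4j^2/X)^{-5/2}.$$

The function $(1+4t^2)^{-5/2}$ is a scale mixture of Gaussians, so its Fourier transform decreases on $[0,\infty)$. By Poisson summation $r$ is decreasing, and $r(5)<0.69<3/4$. The points $\pm e_1$ contribute new terms totalling at most $\sum_{j\ne0}(1+4j^2)^{-5/2}\le\zeta(5)/16<1/6$. Hence $\rho_{d+1}^*\le\frac34\rho_d^*+\frac16\le\frac23$. ∎

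### B.2 Upper Bounds in Theorem 2

Let $G=1/f$.

*Integer $s$.* We recall Bejancu's argument. Write $G=w_0^s/(1+w_0^s\sum_{k\ne0}w_k^{-s})$. The denominator is holomorphic near $[-\pi,\pi]^d$, is jointly continuous in the frequency and $a\in[0,1]$, and is at least one on the real cube. By compactness and periodicity, $G$ is holomorphic and bounded in a tube around $\mathbb R^d$, uniformly in $a$. Hence $|G[h]|\le Ce^{-c|h|}$. Since $\|\theta\|^{2s}f\le C$, Lemma 1 gives $|fG_m-1|\le Ce^{-cm}$.

*Non-integer $s$.* Let $x\in[-\pi,\pi]^d$ and $r=a+\|x\|$, so that $r^2\le2w_k(x)$ for all $k$. For complex $z$ with $\|z-x\|\le c_1r$, every ratio $w_k(z)/w_k(x)$ is $1+O(c_1)$. For small $c_1$, it follows that $f$ is holomorphic there with $\operatorname{Re}f(z)\ge f(x)/2$. So $|G(z)|\le Cr^{2s}$.

Fix an integer $n>2s+d$. Cauchy's estimates give $|\partial_j^nG(x+iy)|\le Cr^{2s-n}$ for $\|y\|\le c_1a/2$. Choose $j$ with $|h_j|=|h|$, integrate by parts $n$ times in that coordinate, and shift the contour. The result is

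$$|G[h]|\le C|h|^{-n}a^{2s+d-n}e^{-ca|h|}.$$

Thus $|h|^{2s}|G[h]|\le Ca^de^{-ca|h|}$ for $|h|\ge1/a$. For $m\ge\max(2s,1/a)$, Lemma 1 gives $|fG_m-1|\le Ce^{-cam}$.

In both cases $G_m$ is positive once the error is below one, and $g=1/G_m$ gives the stated bound. ∎

### B.3 Upper Bound in Theorem 3(i)

Let $R=(m/A)^{1/(d-1)}$ and $E(w)=1-e^{-w}$. Define

$$D(z)=\prod_{k\in\mathbb Z^d}E\{w_k(z)/R^2\}^s,\qquad N(z)=\sum_k\Big[\frac{E\{w_k(z)/R^2\}}{w_k(z)}\Big]^s\prod_{l\ne k}E\{w_l(z)/R^2\}^s .$$

Both functions are entire, even, periodic, and positive on $\mathbb R^d$, and $f=N/D$. For $y\in\{0,1\}$, put

$$J_y=\int_{\mathbb R^d}\log\big|E\{(\xi_1+iy)^2+\|\xi'\|^2\}\big|\,d\xi .$$

*Step 1: the value of $J_1-J_0$.* Fix $b>0$. A zero $x+iy$ of $\zeta\mapsto E(\zeta^2+b^2)$ satisfies $x^2=y^2-b^2$ and $xy\in\pi\mathbb Z$. In the strip $0\le y\le1$, the only possible zero is therefore the simple zero $ib$. The function is positive on the real line and tends rapidly to one at both ends of the strip.

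By the argument principle, its change of argument along the line at height $y$ is $0$ for $y<b$ and $-2\pi$ for $y>b$. By the Cauchy–Riemann equations, the continuous function $y\mapsto\int\log|E\{(x+iy)^2+b^2\}|\,dx$ has derivative $0$ and $2\pi$ in these two ranges. Taking $b=\|\xi'\|$ and integrating,

$$J_1-J_0=2\pi\int_{\mathbb R^{d-1}}(1-\|\xi'\|)_+\,d\xi'=\frac{2\pi V_{d-1}}d .\tag{5}$$

*Step 2: growth off the real domain.* Let $z=x\pm iRe_j$ with $x$ real, and put $\xi_k=(x+2\pi k)/R$. Then

$$w_k(z)/R^2=a^2/R^2+\|\xi_k\|^2-1\pm2i\,\xi_k\cdot e_j .$$

Fix $\tau\in(0,1)$. The expression $(2\pi/R)^d\sum_k\log\max\{|E(w_k/R^2)|,\tau\}$ is a Riemann sum of a continuous function with Gaussian decay. As $R\to\infty$ it converges, uniformly in $x$ and $a$, to a limit that decreases to $J_1$ as $\tau\downarrow0$.

Omitting one factor from $\prod_k\max\{|E(w_k/R^2)|,\tau\}$ multiplies it by at most $1/\tau$. Also $|E(w)/w|\le C/(2+\operatorname{Re}w)$ for $\operatorname{Re}w\ge-1$, so

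$$\sum_k|E(w_k/R^2)/w_k|^s\le C\sum_k(R^2+\|x+2\pi k\|^2)^{-s}\le C .$$

It follows that $|D(z)|+|N(z)|\le\exp\{s(R/2\pi)^dJ_1+o(R^d)\}$. Shifting the contour in a coordinate with $|h_j|=|h|$ gives

$$|D[h]|+|N[h]|\le\exp\{s(R/2\pi)^dJ_1-R|h|+o(R^d)\}.\tag{6}$$

*Step 3: size on the real domain.* Let $\theta\in[-\pi,\pi]^d$ and $\xi_k=(\theta+2\pi k)/R$. Then $E(w_k/R^2)\ge E(\|\xi_k\|^2)$. The Riemann sums $(2\pi/R)^d\sum_{k\ne0}\log E(\|\xi_k\|^2)$ converge to $J_0$ uniformly in $\theta$. Indeed, $\|\xi_k\|\ge\pi|k|/R$, so for small $\tau$ the terms with $\|\xi_k\|\le\tau$ contribute only $O\{\tau^d\log(1/\tau)\}$. For $k=0$ we have $E(\|\xi_0\|^2)\ge c\|\theta\|^2/R^2$. Since $N=fD\ge cD$,

$$\min\{D(\theta),N(\theta)\}\ge\|\theta\|^{2s}\exp\{s(R/2\pi)^dJ_0-o(R^d)\}.\tag{7}$$

*Step 4: truncation.* Let $Q=D_m$ and $P=N_m$ be the stencils from Lemma 1. By (5)–(7),

$$|Q/D-1|+|P/N-1|\le\exp\{AR^d/d-mR+o(R^d)\}.$$

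Since $AR^d=mR$, the exponent equals $-(\kappa+o(1))m^{d/(d-1)}$. So $P$ and $Q$ are positive for large $m$, and $\delta(P/Q)$ satisfies the stated bound. ∎

### B.4 Lower Bounds for Integer $s$

Fix a nondegenerate compact interval $I\subset(0,4]$ on which (2) holds. If $d\ge2$, take $\theta'$ as in Lemma 3. Such choices are possible for any band $\mathcal B$. On $I$ we have $F\asymp1$.

*Proof of the lower bound in Theorem 2.* If $d=1$, put $B=\{v+\lambda(a)\}^s$. We first show that for each $a\in[0,1]$ the function $BF$ has a zero $v_0$ with $B(v_0)\ne0$.

For $d=1$, equation (3) shows that $BF$ is a polynomial of degree less than $s$. By Lemma 2 it equals $U+(v+\lambda)^sH$, so it extends continuously to $a=0$. Since $s\ge2$, its value and derivative at $-\lambda$ are both nonzero. It is thus nonconstant and has a zero other than $-\lambda$.

For $d\ge2$, Lemma 3 shows that $BF$ is entire of order zero. By (3) and Lemma 3(b), its values $\varpi_{b_k}(-\lambda_k)B_k(-\lambda_k)$ at the zeros of $B$ are nonzero and unbounded. So $BF$ is nonconstant, and Hadamard's factorization theorem supplies $v_0$.

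By Hurwitz's theorem and compactness of $[0,1]$, we may choose $v_0$ with $|v_0|\le C$ and $|B(v_0)|\ge c$, uniformly in $a$. Let $G=B(qF-1)$, so that $G(v_0)=-B(v_0)$. Then $\mathcal M_G(t_0)\ge-C$ for a fixed $t_0$. On $I$, (2) gives $|q|\le C$ and $|G|\le C\varepsilon$. Bernstein's inequality gives $|q|\le Ce^{mt}$ on $\mathcal E_t$, so $\mathcal M_G(2t_0)\le C(m+1)$. By convexity,

$$-2C\le\log(C\varepsilon)+C(m+1).$$

Hence $m\ge c\log(1/\varepsilon)$ for small $\varepsilon$. ∎

*Proof of the lower bound in Theorem 3(i).* Let $m$ be large and $R=(m/A)^{1/(d-1)}$, and note that $R=O(m)$. Normalize $\max_Iq=1$, and let $G=B(qF-p)$. By (2), $|G|\le C\varepsilon$ on $I$.

*Step 1: a pole that $q$ does not cancel.* Among the discs $\mathcal D_k$ containing fewer than $s$ zeros of $q$, counted with multiplicity, choose the one with the smallest $b_k$. Put $y=b_k$. The discs are disjoint, so $s\,\#\{l:b_l<y\}\le m$. Lemma 3(a) then gives $y\le R+O(1)$, and hence $r_k\ge m^{-C}$. Write

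$$u=1+v/\lambda_k,\qquad \mathcal C=\{|u|=r_k/2\},\qquad K=\max_{\mathcal C}|qF-p| .$$

Factor $q=q_0q_1$, where $q_0$ is monic in $u$ and carries the zeros in $\mathcal D_k$. Then $\deg q_0<s$. On $\mathcal C$ we have $|q_0|\le1$ and $2^{-m}\le|q_1/q_*|\le2^m$, where $q_*$ is the value of $q_1$ at $u=0$.

By Lemma 3(b,c), the function $\Phi=u^sF$ is holomorphic and bounded by $e^{O(m)}$ on $\mathcal D_k$. Its value at $u=0$ is at least $(2y)^{-s}$. Hence the first $s$ Taylor coefficients in $u$ of $\Phi$, and therefore of $1/\Phi$, are at most $e^{O(m)}$ in modulus. The function

$$W=u^s(qF-p)/q_1=q_0\Phi-u^sp/q_1$$

is holomorphic on $\mathcal D_k$. By Cauchy's estimates on $\mathcal C$, its first $s$ Taylor coefficients are at most $Ke^{O(m)}/|q_*|$ in modulus.

Now $W/\Phi$ and $q_0$ have the same first $s$ Taylor coefficients, and one of these equals $1$. Thus $|q_*|\le Ke^{O(m)}$. On $\mathcal C$ it follows that $|q|\le Ke^{O(m)}$ and $|p|\le K+|qF|\le Ke^{O(m)}$. Outside $\mathcal C$, a polynomial of degree at most $m$ is bounded by $(2|u|/r_k)^m$ times its maximum on $\mathcal C$. Therefore, for $t\ge y$,

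$$|p(v)|+|q(v)|\le K\exp\{m(t-y)+O(m\log m)\}\qquad(|v|\le Ce^t).\tag{8}$$

*Step 2: a lower bound on $K$.* Write $q(v)=\gamma\prod_i(v-z_i)$. The normalization implies $|\gamma|\prod_i\max(1,|z_i|)\ge5^{-m}$. Each disc $\mathcal D_l$ with $b_l<y$ contains at least $s$ zeros, and these satisfy $\log^+|z_i|\le b_l+C$. Jensen's formula and Lemma 3(a) give

$$\log\max_{|v|=e^y}|q|\ge\sum_i(y-\log^+|z_i|)_+-O(m)\ge\Lambda(y)-O(m).$$

Together with (8) at $t=y$, this yields

$$\log K\ge\Lambda(y)-O(m\log m).\tag{9}$$

*Step 3: convexity.* Let $t_1=y+C_1$, with $C_1$ so large that $\mathcal E_{t_1}$ encloses $\mathcal C$. Let $t_2=t_1+\sqrt R$. Lemma 3 and (8) give

$$\mathcal M_G(t_1)\ge\log K+\Lambda(y)-O(m\log m),$$

$$\mathcal M_G(t_2)\le\log K+\Lambda(t_2)+m\sqrt R+O(m\log m).$$

The chord of $\mathcal M_G$ over $[t_1,t_2]$ therefore has slope at most $Ay^{d-1}+m+o(m)$. By convexity and (9),

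$$\begin{aligned}\log(C\varepsilon)\ge\mathcal M_G(0)&\ge2\Lambda(y)-y(Ay^{d-1}+m)-o(mR)\\&=-(1-2/d)Ay^d-my-o(mR).\end{aligned}$$

Since $d\ge2$, $y\le R+O(1)$ and $AR^d=mR$, the right side is at least

$$-(2-2/d+o(1))\,mR=-(2\kappa+o(1))\,m^{d/(d-1)}.$$

This proves the lower bound. The statement about $m_{\rm R}$ follows because $\delta_m$ is nonincreasing and both bounds are uniform in $a$. ∎

### B.5 Upper Bound in Theorem 3(ii)

Let $\Theta_t(\theta)=\sum_ke^{-t\|\theta+2\pi k\|^2}$ and $w=a^2+\|\theta\|^2$. Then

$$\Gamma(s)f=\int_0^\infty t^{s-1}e^{-a^2t}\,\Theta_t\,dt .$$

For $t\ge1$ we have $\Theta_t\le Ce^{-t\|\theta\|^2}$ on $[-\pi,\pi]^d$. Fix an integer $n\ge1$ and let $J=\lceil\log_2a^{-2}\rceil$. We split the integral at $n$ and $n2^J$, and approximate each part within $Ce^{-cn}w^{-s}$.

*Small $t$.* The Fourier coefficients of $\Theta_t$ are $(4\pi t)^{-d/2}e^{-\|h\|^2/(4t)}$. Those of the integral over $(0,n]$ are thus at most $Cn^\nu e^{-\|h\|^2/(4n)}$. Truncating at radius $n$ leaves an error at most $Ce^{-cn}$, which suffices because $w\le C$.

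*Large $t$.* Since $n2^Jw\ge n$, the integral over $t>n2^J$ is at most $Ce^{-cn}w^{-s}$. We discard it.

*Intermediate $t$.* Let $T=2^l$ with $1\le l\le J$, and let $nT/2<t\le nT$. The function $\Theta_t$ extends to an entire function that is even and periodic in each coordinate. It is therefore an entire function of the variables $y_j=Tv_j$. On the polydisc $|y_j|\le6$ we have $|v_j|\le3$, so we may take $|\theta_j|^2\le C/T$. There,

$$|\Theta_t(\theta)|\le e^{t\|\operatorname{Im}\theta\|^2}\,\Theta_t(\operatorname{Re}\theta)\le Ce^{C_1n}.$$

Let $p_t$ be its Taylor polynomial in $y$ of total degree $n_1=C_2n$, where $C_2$ is a large integer. For real $\theta$ put $Y=TL(\theta)$. The homogeneous term of degree $j$ is at most $Ce^{C_1n}(Y/6)^j$ in modulus. Hence

$$|\Theta_t-p_t|\le Ce^{C_1n}3^{-n_1}\quad(Y\le2),\qquad |p_t|\le Ce^{C_1n}Y^{n_1}\quad(Y\ge2).$$

We also have $\Theta_t\le Ce^{-nY/2}$. Put $r_t=p_t/(1+Y^{2n_1})$. Then

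$$|\Theta_t-r_t|\le\begin{cases}|\Theta_t-p_t|+C4^{-n_1},&Y\le1/2,\\ |\Theta_t-p_t|+Ce^{-n/4},&1/2\le Y\le2,\\ Ce^{-nY/2}+Ce^{C_1n}Y^{-n_1},&Y\ge2.\end{cases}$$

For large $C_2$, each bound is at most $Ce^{-cn}(1+Y)^{-s-1}$. Since $Ta^2\le2$ and $L\asymp\|\theta\|^2$, we have $1+Y\asymp1+Tw$. Replacing $\Theta_t$ by $r_t$ therefore changes the integral by at most

$$Ce^{-cn}\sum_{l=1}^J(n2^l)^s(1+2^lw)^{-s-1}\le Cn^se^{-cn}w^{-s}.$$

The resulting function is rational, with positive denominator $\prod_{l=1}^J\{1+(2^lL)^{2n_1}\}$ and radius at most $2n_1J+n$. Since $f\asymp w^{-s}$, its relative error is at most $Ce^{-cn}$, and its numerator is positive for large $n$. Taking $n\asymp\log(1/\varepsilon)$ proves the bound. ∎

### B.6 Lower Bounds for Non-Integer $s$

Take $\theta'=0$ in (2), and define

$$\mu(t)=\log\max_{|v|=e^t}\max\{|p(v)|,\ e^{-st}|q(v)|\}.$$

By the three circles theorem, $\mu$ is convex, and its slopes lie in $[-s,m]$. Consider any interval of length $\log(3/2)$ inside $[\log(2a^2),\log3]$. Let $t_0$ be its midpoint, and let $\ell$ be the affine function that agrees with $\mu$ at its endpoints. We claim that

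$$\ell(t_0)-\mu(t_0)\ge c\log(1/\varepsilon)-C.\tag{10}$$

On the annulus $2a^2\le|v|\le3$ we have $|\lambda(a)/v|\le0.55$. So Lemma 2 continues $F(e^\tau)$ to the strip $\log(2a^2)\le\operatorname{Re}\tau\le\log3$ as

$$\widehat F(\tau)=e^{-s\tau}W(e^\tau)+H(e^\tau),\qquad W(v)=\{1+\lambda(a)/v\}^{-s}U(v).$$

Here $W$ is single valued on the annulus, $|W|\asymp1$, and $|\widehat F(\tau)|\le Ce^{-s\operatorname{Re}\tau}$.

Let $G(\tau)=q(e^\tau)\widehat F(\tau)-p(e^\tau)$, and extend $\ell$ to complex arguments by its affine formula. Consider the rectangle of height $5\pi$ whose base is the chosen interval. Since $\mu\le\ell$ on the base, the holomorphic function $Ge^{-\ell}$ is bounded by $C$ on the rectangle. By (2), it is bounded by $C\varepsilon$ on the base. The rectangle has a fixed shape, so the two constants theorem gives

$$|G(t_0+i\varphi)|\le C\varepsilon^ce^{\ell(t_0)}\qquad(0\le\varphi\le4\pi).$$

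On the other hand,

$$G(\tau+2\pi i)-G(\tau)=(e^{-2\pi is}-1)\,e^{-s\tau}W(e^\tau)\,q(e^\tau),$$

and $e^{-2\pi is}\ne1$. Hence $e^{-st_0}|q|\le C\varepsilon^ce^{\ell(t_0)}$ on the circle $|v|=e^{t_0}$. The same bound follows for $|p|=|q\widehat F-G|$. This proves (10).

*Theorem 3(ii).* For small $\varepsilon$, (10) forces the slope of $\mu$ to increase by at least $c\log(1/\varepsilon)$ inside each such interval. The range $[\log(2a^2),\log3]$ contains at least $c\log(2/a)$ of these intervals with disjoint interiors. The total increase of slope is at most $m+s$. Thus $m+s\ge c\log(2/a)\log(1/\varepsilon)$, and the lower bound follows for small $\varepsilon$.

*Theorem 2.* Now $p=1$, so $\mu\ge0$. Let $Q_1(z)=q(2-2\cos z)$. By (2), $qF\le2$ on $[0,4]$, so $|Q_1(x)|\le2(a^2+x^2)^s$ for all real $x$. The function $Q_1(z)e^{imz}(z+ia)^{-2s}$ is bounded and holomorphic in the upper half-plane. By the Phragmén–Lindelöf principle, its modulus there is at most $2$.

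Every $v$ with $|v|\le3a^2$ equals $2-2\cos z$ for some $z$ with $\operatorname{Im}z\ge0$ and $|z|\le Ca$. Hence $|q(v)|\le Ca^{2s}e^{Cma}$ for such $v$. It follows that $0\le\mu\le C+Cma$ on $[\log(2a^2),\log(3a^2)]$. Applying (10) to this interval gives $ma\ge c\log(1/\varepsilon)$ for small $\varepsilon$. ∎
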